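# An Exchange Proof of the Sure Screening Property of Tournament Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Tournament screening reduces a high dimensional feature space by splitting it into groups and keeping, from each group, the $K$ features selected by penalized least squares. Chen and Chen stated that this selection has the sure screening property under both the $L_1$ and the SCAD penalty. We give a short proof of their theorem. Moving a fitted coefficient from one feature to another leaves the penalty unchanged. If a causal feature were left out, such a move would lower the residual sum of squares, contradicting minimality. The proof requires no derivative, no projection matrix and no estimate of the tuning parameter, and its only probabilistic tools are Hoeffding's inequality and the law of large numbers. It applies simultaneously to all groups and all penalties, and hence to the whole tournament.

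**Keywords:** Exchange argument, Feature selection, LASSO, SCAD, Sure screening, Tournament screening.

## 1 Introduction

In genome-wide studies and similar applications, the number $P$ of candidate features far exceeds the sample size $n$, while only a few features affect the response. Most candidates are therefore discarded before a model is fitted. A rule for doing so has the sure screening property if it keeps all causal features with probability tending to one. Fan and Lv (2008) established this property for sure independence screening (SIS), which ranks features by their marginal correlations with the response.

Chen and Chen (2009) proposed tournament screening (TS), in which features compete within groups. The winners are chosen by the LASSO of Tibshirani (1996) or the SCAD of Fan and Li (2001), tuned to keep exactly $K$ features. We work from the technical report version of their article. Its proof of sure screening compares the fitted model with the true one in three steps:

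1. It expands the penalized criterion at the true coefficients.
2. It bounds the fitted criterion from below by approximating an inverse Gram matrix and the associated projection.
3. It uses a stationarity equation to argue that the data-dependent tuning parameter tends to zero.

The third step is needed because the two models carry different penalties. It is written out for the $L_1$ penalty only.

We know of no other proof of the theorem, although there is a large related literature. Lounici (2008) derived sup-norm error bounds for the LASSO from its stationarity conditions when the columns of the design are nearly orthogonal. Zhang and Zhang (2012) studied global minimizers under concave penalties. Such results prescribe the penalty level in relation to the noise. To apply them to TS, one would again have to locate the tuning parameter, and also account for the causal features outside the group.

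In this article, the fitted model is compared with one that carries *exactly the same penalty*, obtained by moving a single coefficient to a discarded feature. None of the three steps is then needed, and the $L_1$ and SCAD penalties are handled by the same calculation.

Exchanging coordinates is a familiar device. Beck and Hallak (2016) developed order preservation properties and coordinatewise optimality conditions for sparse symmetric problems, and Bogdan et al. (2015) used an exchange to order the coordinates of a proximal map. Vats and Baraniuk (2013) analyzed support recovery by swapping variables and refitting unpenalized least squares. Our use of Hoeffding's inequality with a union bound follows Chen and Chen. Our bound on quadratic forms is the standard mutual coherence estimate; see Lounici (2008, inequality (11)). What we add is the observation that an exchange without refitting removes the penalty, and with it the tuning parameter, from the screening problem.

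The theorem is stated in §2 and applied to the whole tournament in §3. Concluding remarks are in §4, and the complete proof is in the Appendix.

## 2 TS and the sure screening theorem

Consider the regression model

$$
y=X\beta+\epsilon, \tag{1}
$$

where $X=(x_{ij})$ is $n\times P$ with $P\ge2$, and the components of $\epsilon$ are i.i.d. with mean zero and finite variance $\sigma^2$. Write $\mathcal S^1=\{1,\dots,P\}$, and let $\nu(\cdot)$ denote cardinality. The causal features form the set $\mathcal S_0=\{j:\beta_j\ne0\}$, of size $\nu_0$. As in Chen and Chen's analysis, $\nu_0$, the nonzero coefficients and the error distribution do not change with $n$.

By a *penalty* we mean any function $p:[0,\infty)\to[0,\infty)$ with $p(0)=0$. The $L_1$ and SCAD functions $p_\lambda$ are penalties for every value of $\lambda$. Put

$$
l_p(b)=\|y-Xb\|_2^2+n\sum_{j=1}^P p(|b_j|),\qquad b\in\mathbb R^P .
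$$

Let $K\ge1$ and $\mathcal S\subset\mathcal S^1$. We call $\mathcal S^*$ a *$K$-selection from $\mathcal S$* if $\nu(\mathcal S^*)=K$ and, for some penalty $p$, the set $\mathcal S^*$ is the support of a minimizer of $l_p$ over the vectors that vanish outside $\mathcal S$.

Each stage of TS partitions the surviving features into groups and replaces each group by a $K$-selection from it. The procedure stops when $K$ features remain.

**Theorem:** *Under model (1), let the entries of $X$ be independent of one another and of $\epsilon$, with mean $0$, variance $1$ and absolute value at most a constant $C$. Suppose that $K^2\ln P=o(n)$. Then there are events $A_n$ with $\Pr(A_n)\to1$ such that, on $A_n$,*

$$
\mathcal S_0\cap\mathcal S\subset\mathcal S^*
$$

*for every $\mathcal S\subset\mathcal S^1$ with $\nu(\mathcal S_0\cap\mathcal S)\le K$ and every $K$-selection $\mathcal S^*$ from $\mathcal S$.*

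Chen and Chen's theorem is the following special case. The number $K$ is fixed, $P=O(n^\kappa)$, and $\mathcal S$ is a given set with $K<\nu(\mathcal S)<n$. The penalty is the $L_1$ or SCAD function $p_{\lambda^*}$, where $\lambda^*$ is the smallest value that yields a minimizer with $K$ nonzero components. They choose $K$ in advance, and their proof uses $K>\nu_0$. Our condition $\nu(\mathcal S_0\cap\mathcal S)\le K$ is weaker, and the conclusion is impossible without it. Both theorems concern global minimizers, and both presuppose a minimizer with $K$ nonzero components.

## 3 Sure screening for the whole tournament

After the first stage, the groups depend on the data, so a statement about one given group does not apply to them directly. The event $A_n$ covers all groups at once, which gives the following.

**Corollary:** *Under the conditions of the Theorem, let $K\ge\nu_0$. With probability tending to one, every completed run of TS retains all of $\mathcal S_0$, whatever partitions and tuning parameters it uses.*

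Indeed, on $A_n$, a causal feature that enters a stage lies in some group, and so belongs to the selection from that group. By induction it survives every stage.

## 4 Concluding remarks

Lemma 2 below is deterministic and does not use model (1). It says that, in a nearly orthogonal design, any $K$-selection agrees with the ranking by marginal covariance, up to a small tolerance. For an exactly orthonormal design the tolerance is zero, which agrees with the known description of penalized least squares as thresholding (Fan and Li, 2001). Thus, with independent features, TS has the sure screening property for the same reason as SIS. This is consistent with Chen and Chen's simulations, in which the two procedures perform similarly when the features are uncorrelated.

Like the original theorem, our result does not address strongly correlated features, generalized linear models, or local minimizers of the SCAD criterion.

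## Appendix

### Proof of the Sure Screening Theorem

Put

$$
D=n^{-1}X'X-I,\qquad \delta=\max_{j,k}|D_{jk}|,\qquad z=n^{-1}X'y .
$$

The first lemma contains all the probability in the argument.

**Lemma 1:** *Under the conditions of the Theorem, $K\delta\to0$ and $\|z-\beta\|_\infty\to0$ in probability.*

*Proof.* Hoeffding's (1963) inequality states that independent variables $\xi_i$ with mean zero and $|\xi_i|\le c_i$ satisfy

$$
\Pr\Big(\Big|\sum_i\xi_i\Big|\ge s\Big)\le2\exp\Big\{-\frac{s^2}{2\sum_i c_i^2}\Big\},\qquad s>0 .
$$

Fix $\eta>0$. Each $D_{jk}$ is the average of the $n$ independent variables $x_{ij}x_{ik}-1_{\{j=k\}}$. These have mean zero and, since $C\ge1$, are bounded by $C^2$. A union bound gives

$$
\Pr(K\delta\ge\eta)\le2P^2\exp\Big\{-\frac{n\eta^2}{2C^4K^2}\Big\}\to0 .
$$

Next, condition on $\epsilon$ and take $\xi_i=x_{ij}\epsilon_i$ and $c_i=C|\epsilon_i|$. A union bound over $j$ gives

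$$
\Pr\big(\|n^{-1}X'\epsilon\|_\infty\ge\eta\big)\le\Pr\big\{\|\epsilon\|_2^2>n(\sigma^2+1)\big\}+2P\exp\Big\{-\frac{n\eta^2}{2C^2(\sigma^2+1)}\Big\}\to0,
$$

where the first term is handled by the law of large numbers. Finally, $z-\beta=D\beta+n^{-1}X'\epsilon$ and $\|D\beta\|_\infty\le\delta\|\beta\|_1$. ∎

The second lemma is the exchange argument.

**Lemma 2:** *Suppose that $K\delta\le1/2$, and let $\mathcal S^*$ be a $K$-selection from $\mathcal S$. Then, for all $j\in\mathcal S^*$ and $k\in\mathcal S\setminus\mathcal S^*$,*

$$
|z_k|-|z_j|\le8K\delta\|z\|_\infty .
$$

*Proof.* Let $b$ be the minimizer with support $\mathcal S^*$, and $p$ its penalty. Among vectors $v$ that vanish outside $\mathcal S$, the vector $b$ minimizes

$$
Q(v)=\frac{l_p(v)-\|y\|_2^2}{n}=\Big\{\|v\|_2^2+\sum_r p(|v_r|)\Big\}+v'Dv-2z'v . \tag{2}
$$

We use the bound $|u'Dv|\le\delta\|u\|_1\|v\|_1$, valid for all $u$ and $v$.

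First compare $b$ with $0$. Since $Q(b)\le Q(0)=0$, $p\ge0$ and $\|b\|_1^2\le K\|b\|_2^2$,

$$
(K^{-1}-\delta)\|b\|_1^2\le\|b\|_2^2+b'Db\le2z'b\le2\|z\|_\infty\|b\|_1 .
$$

Hence $\|b\|_1\le4K\|z\|_\infty$.

Now move the coefficient of feature $j$ to feature $k$. That is, let $t=|b_j|>0$, and let $c$ agree with $b$ except that $c_j=0$ and $c_k=\pm t$, with the sign chosen so that $z_kc_k=t|z_k|$. Then $c$ vanishes outside $\mathcal S$, and the expression in braces in (2) is the same for $c$ as for $b$. Since $D$ is symmetric, $\|c-b\|_1=2t$ and $\|c+b\|_1\le2\|b\|_1$,

$$
0\le Q(c)-Q(b)=(c-b)'D(c+b)-2z'(c-b)\le4t\delta\|b\|_1-2t\big(|z_k|-|z_j|\big).
$$

Dividing by $2t$ gives $|z_k|-|z_j|\le2\delta\|b\|_1\le8K\delta\|z\|_\infty$. ∎

*Proof of the Theorem.* We may assume that $\mathcal S_0$ is not empty. Let $m=\min_{k\in\mathcal S_0}|\beta_k|>0$ and

$$
A_n=\big\{K\delta\le1/2,\quad 8K\delta\|z\|_\infty+2\|z-\beta\|_\infty<m\big\}.
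$$

Since $\|z\|_\infty\le\|\beta\|_\infty+\|z-\beta\|_\infty$, Lemma 1 gives $\Pr(A_n)\to1$.

Suppose that $A_n$ occurs, that $\nu(\mathcal S_0\cap\mathcal S)\le K$, and that a $K$-selection $\mathcal S^*$ from $\mathcal S$ misses some $k\in\mathcal S_0\cap\mathcal S$. Then $\mathcal S^*$ contains at most $K-1$ causal features, so it contains some $j$ with $\beta_j=0$. By Lemma 2,

$$
m\le|\beta_k|-|\beta_j|\le|z_k|-|z_j|+2\|z-\beta\|_\infty\le8K\delta\|z\|_\infty+2\|z-\beta\|_\infty<m,
$$

which is a contradiction. ∎

## References

Beck, A. and Hallak, N. (2016). On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. *Math. Oper. Res.* **41**, 196–223.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Statist.* **9**, 1103–1140.

Chen, Z. and Chen, J. (2009). Tournament screening cum EBIC for feature selection with high-dimensional feature spaces. *Science in China Series A: Mathematics* **52**, 1327–1341. Earlier version: Technical Report 241, Department of Statistics, University of British Columbia.

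Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B* **70**, 849–911.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Statist.* **2**, 90–102.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* **58**, 267–288.

Vats, D. and Baraniuk, R. G. (2013). Swapping variables for high-dimensional sparse regression with correlated measurements. arXiv:1312.1706.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576–593.
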